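# A SHORT PROOF OF STRONG CONVERGENCE FOR EQUILIBRIUM PROBLEMS, ASYMPTOTICALLY NONEXPANSIVE MAPPINGS AND A GENERAL SYSTEM OF VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of J. Zhao's strong convergence theorem for a viscosity iteration in Hilbert space. The iteration approximates a common solution, assumed to exist, of a monotone equilibrium problem, a fixed point problem for an asymptotically nonexpansive mapping, and a system of variational inequalities with inverse-strongly monotone mappings. The proof derives one inequality and examines only the steps at which an energy fails to contract. It needs no preliminary boundedness argument and none of the sequence lemmas of Suzuki, Xu or Maingé. Two of Zhao's hypotheses are not used: the asymptotic regularity of the mapping, and the condition $r_{n+1}-r_n\to0$ on the resolvent parameters. The other hypotheses are kept.

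**Mathematics Subject Classification:** 47H09, 47H10, 47J25.

**Keywords:** Asymptotically nonexpansive mapping, equilibrium problem, system of variational inequalities, viscosity approximation.

## 1. Introduction and Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $\operatorname{Fix}(T)$ for the fixed point set of $T$. Following Goebel and Kirk [9], we call $T:C\to C$ *asymptotically nonexpansive with constants* $h_n$ if $1\le h_n\to1$ and
$$\|T^nx-T^ny\|\le h_n\|x-y\|\qquad(x,y\in C,\ n\ge1).$$
Nonexpansive mappings are the case $h_n\equiv1$. A *$\rho$-contraction* is a mapping with Lipschitz constant $\rho\in[0,1)$.

For $F:C\times C\to\mathbb R$, the solution set of the equilibrium problem is
$$EP(F)=\{x\in C: F(x,y)\ge0\text{ for all }y\in C\}.$$
The usual assumptions on $F$ are that, for all $x,y,z\in C$,

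(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $P_Kx$ is the only point of $K$ satisfying
$$\langle x-P_Kx,\ y-P_Kx\rangle\le0\qquad(y\in K).\tag{1.1}$$

A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for $x,y\in C$. Given $A,B:C\to H$ and $\lambda,\mu>0$, the *general system of variational inequalities* of Ceng, Wang and Yao [6] asks for $x^*,y^*\in C$ with
$$\begin{cases}\langle\lambda Ay^*+x^*-y^*,\ x-x^*\rangle\ge0,\\ \langle\mu Bx^*+y^*-x^*,\ x-y^*\rangle\ge0\end{cases}\qquad(x\in C).\tag{1.2}$$
By (1.1), this says that $x^*=P_C(y^*-\lambda Ay^*)$ and $y^*=P_C(x^*-\mu Bx^*)$. As in [6], we therefore put
$$G=P_C(I-\lambda A)\,P_C(I-\mu B),\qquad \Gamma=\operatorname{Fix}(G).$$

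Kumam and Kumam [12] approximated common points of $\Gamma$, $EP(F)$ and the fixed point set of a nonexpansive mapping. They used Moudafi's viscosity version [14] of Halpern's iteration [10]. Zhao [21, Theorem 2.1] treated an asymptotically nonexpansive $T$ by the scheme (2.1) below. In addition to the hypotheses of our Theorem 2.1, Zhao assumes that
$$r_{n+1}-r_n\to0,\qquad \sup_{x\in K}\|T^{n+1}x-T^nx\|\to0\quad\text{for every bounded }K\subset C.\tag{1.3}$$
Zhao's proof first bounds the iterates. It then obtains $x_{n+1}-x_n\to0$ from (1.3) and Suzuki's lemma [18], estimates five residuals separately, and ends with Xu's lemma [19].

The shortest established approach to such theorems that we know is Maingé's [13], which is the closest predecessor of our argument. In the form given by Aoyama, Kimura and Kohsaka [2, Theorem 4.1], one proves boundedness and then identifies weak cluster points twice, once in order to apply Xu's lemma and once along indices supplied by Maingé's lemma. Saejung and Yotkaew [16] and He and Yang [11] moved these two cases into lemmas on real sequences. A recent relative, applied in finite dimensions, is [3, Lemma 3.1]. Maingé's method was applied to other schemes involving the powers $T^n$ by Zegeye and Shahzad [20].

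In this paper we prove Zhao's theorem by a shorter argument, which also dispenses with (1.3). Maingé selects the steps at which the error increases. We select the steps at which it *fails to shrink by the factor* $1-\delta\alpha_n$, for a fixed $\delta>0$. At those steps a single inequality gives both boundedness and small residuals, and the other steps require no analysis. Cluster points are thus identified only once, and no lemma on real sequences is needed.

To do without asymptotic regularity, we add a multiple of the previous residual to the error, a device familiar from inertial methods [1]. Two consecutive residuals are then small together, so Schu's passage from $T^{n-1}$ and $T^n$ to $T$ [17] applies.

We need three standard facts, and we prove them in full. The first is the averagedness of $G$ (see [4]). The second goes back to [9] and to Opial's argument [15] (see also [7]). The third is Minty's argument as used in [5].

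**Lemma 1.1.** *Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone, respectively, and let $0<\lambda<2\alpha$ and $0<\mu<2\beta$. Put $\kappa=\frac12\min\{1-\frac\lambda{2\alpha},1-\frac\mu{2\beta}\}$. Then*
$$\|Gx-Gy\|^2+\kappa\|(x-Gx)-(y-Gy)\|^2\le\|x-y\|^2\qquad(x,y\in C).$$

*Proof.* Let $S=P_C(I-\lambda A)$, $\xi=x-y$, $\eta=Sx-Sy$ and $\zeta=Ax-Ay$. Adding two instances of (1.1) gives $\langle\eta-\xi+\lambda\zeta,\eta\rangle\le0$. Since $\langle\zeta,\xi\rangle\ge\alpha\|\zeta\|^2$,
$$\|\eta\|^2+\|\xi-\eta\|^2-\|\xi\|^2=2\langle\eta-\xi,\eta\rangle\le2\lambda\big(\langle\zeta,\xi-\eta\rangle-\alpha\|\zeta\|^2\big)\le\frac{\lambda}{2\alpha}\|\xi-\eta\|^2 .$$
So $S$ satisfies the asserted inequality with $2\kappa$ in place of $\kappa$, and so does $P_C(I-\mu B)$. Apply the two inequalities in succession and use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. □

**Lemma 1.2.** *Let $S:C\to C$ be asymptotically nonexpansive. Then $\operatorname{Fix}(S)$ is closed and convex. If $z_k\in C$, $z_k\rightharpoonup z$ and $z_k-Sz_k\to0$, then $Sz=z$.*

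*Proof.* Let $h_m$ be the constants of $S$. A point $z\in C$ is fixed as soon as some $R\ge0$ satisfies
$$R+\|z-S^mz\|^2\le h_m^2R\qquad(m\ge1),\tag{1.4}$$
because then $S^mz\to z$, and $S$ is continuous.

If $z$ is the midpoint of two fixed points $p$ and $q$, take $R=\|p-z\|^2$. The left side of (1.4) equals $\frac12(\|p-S^mz\|^2+\|q-S^mz\|^2)$, so (1.4) holds. Thus the closed set $\operatorname{Fix}(S)$ is convex.

For the last assertion take $R=\limsup_k\|z_k-z\|^2$. Since $S$ is Lipschitz, $z_k-S^mz_k\to0$ for each $m$. Weak convergence then gives
$$R+\|z-S^mz\|^2=\limsup_k\|z_k-S^mz\|^2=\limsup_k\|S^mz_k-S^mz\|^2\le h_m^2R.\qquad\square$$

**Lemma 1.3.** *Under (A1)–(A4), $EP(F)=\{z\in C:F(y,z)\le0\text{ for all }y\in C\}$. This set is closed and convex.*

*Proof.* The inclusion $\subset$ follows from (A2). Conversely, let $z$ lie in the right side, let $y\in C$, and put $y_t=ty+(1-t)z$ for $0<t<1$. Then
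$$0=F(y_t,y_t)\le tF(y_t,y)+(1-t)F(y_t,z)\le tF(y_t,y),$$
so $F(z,y)\ge0$ by (A3). The right side is closed and convex by (A4). □

## 2. Main Results

**Theorem 2.1.** *Let $F$ satisfy (A1)–(A4). Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone, respectively, and let $0<\lambda<2\alpha$ and $0<\mu<2\beta$. Let $T:C\to C$ be asymptotically nonexpansive with constants $h_n$, let $f:C\to C$ be a $\rho$-contraction, and assume that*
$$\Omega=\operatorname{Fix}(T)\cap EP(F)\cap\Gamma\ne\emptyset.$$
*Let $x_1\in C$, and let $u_n,y_n,x_{n+1}\in C$ satisfy*
$$\begin{cases}F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\ y_n=P_C(u_n-\mu Bu_n),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^nP_C(y_n-\lambda Ay_n),\end{cases}\tag{2.1}$$
*where $\alpha_n,\beta_n,\gamma_n\in[0,1]$, $r_n>0$, and*

(i) $\alpha_n+\beta_n+\gamma_n=1$;

(ii) $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ *and* $h_n-1=o(\alpha_n)$;

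(iii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

(iv) $\liminf_nr_n>0$.

*Then $\{x_n\}$ converges strongly to the unique point $x^*$ with $x^*=P_\Omega f(x^*)$. Moreover, $(x^*,y^*)$ solves (1.2), where $y^*=P_C(x^*-\mu Bx^*)$.*

Under (A1)–(A4), the first line of (2.1) has exactly one solution $u_n\in C$ for each $x_n$ and $r_n>0$ [5, 8]. This shows that the iteration can be carried out, but it is not used in the proof.

*Proof.* By Lemmas 1.1–1.3, $G$ is nonexpansive and $\Omega$ is closed and convex. So the contraction $P_\Omega f$ has a unique fixed point $p=x^*$. Since $p\in\Gamma$, the pair $(x^*,y^*)$ solves (1.2). It remains to prove $x_n\to p$. Put
$$g=f(p)-p,\qquad\delta=\tfrac12(1-\rho),\qquad v_n=Gu_n,\qquad w_n=T^nv_n,$$
so that $x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nw_n$. Define the error and the residual by
$$a_n=\|x_n-p\|^2,\qquad d_n=\|w_n-x_{n+1}\|^2+\|x_{n+1}-x_n\|^2+\|x_n-u_n\|^2+\|u_n-v_n\|^2.$$

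**Step 1. The energy inequality.** By (2.1) and (A2),
$$r_nF(y,u_n)\le\langle y-u_n,u_n-x_n\rangle\qquad(y\in C).\tag{2.2}$$
For $y=p$ the left side is nonnegative, so $\|u_n-p\|^2\le a_n-\|x_n-u_n\|^2$. Lemma 1.1 and $h_n\ge1$ then give
$$\|w_n-p\|^2\le h_n^2\|v_n-p\|^2\le h_n^2a_n-\|x_n-u_n\|^2-\kappa\|u_n-v_n\|^2.\tag{2.3}$$

Take the inner product of
$$x_{n+1}-p=\alpha_n(f(x_n)-p)+\beta_n(x_n-p)+\gamma_n(w_n-p)$$
with $2(x_{n+1}-p)$, and expand the last two products by $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$. This gives
$$\begin{aligned}&(1+\alpha_n)a_{n+1}+\beta_n\|x_{n+1}-x_n\|^2+\gamma_n\|x_{n+1}-w_n\|^2\\&\qquad=\beta_na_n+\gamma_n\|w_n-p\|^2+2\alpha_n\langle f(x_n)-p,x_{n+1}-p\rangle\\&\qquad\le\beta_na_n+\gamma_n\|w_n-p\|^2+\rho\alpha_n(a_n+a_{n+1})+2\alpha_n\langle g,x_{n+1}-p\rangle.\end{aligned}\tag{2.4}$$

By (i)–(iii), there are $c>0$ and $N\ge2$ such that, for $n\ge N$, we have $\min\{\beta_n,\kappa\gamma_n\}\ge3c$ and
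$$\beta_n+\gamma_nh_n^2+\rho\alpha_n=1-2\delta\alpha_n+\gamma_n(h_n^2-1)\le1-\delta\alpha_n.$$
Inserting (2.3) into (2.4), and recalling that $\kappa<1$, we obtain
$$a_{n+1}+3cd_n\le(1-\delta\alpha_n)a_n+2\alpha_nb_n,\qquad\text{where } b_n=\langle g,x_{n+1}-p\rangle-\delta a_{n+1}.$$
Since $1-\delta\alpha_n\ge\frac12$, we may add the inequality $cd_{n-1}\le(1-\delta\alpha_n)2cd_{n-1}$. In terms of the energy $s_n=a_n+2cd_{n-1}$, the result is
$$s_{n+1}+c(d_{n-1}+d_n)\le(1-\delta\alpha_n)s_n+2\alpha_nb_n\qquad(n\ge N).\tag{2.5}$$

**Step 2. The steps that fail to contract.** Let
$$J=\{n\ge N:\ s_{n+1}>(1-\delta\alpha_n)s_n\}.$$
We claim that if $J$ is infinite, then $s_{n+1}\to0$ along $J$. All limits in this step are taken along $J$.

For $n\in J$, (2.5) gives
$$0\le c(d_{n-1}+d_n)<2\alpha_nb_n.\tag{2.6}$$
In particular $b_n>0$, that is,
$$\delta\|x_{n+1}-p\|^2<\langle g,x_{n+1}-p\rangle.\tag{2.7}$$
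Hence $\|x_{n+1}-p\|\le\|g\|/\delta$ and $b_n\le\|g\|^2/\delta$, and (2.6) yields $d_{n-1}+d_n\to0$. Consequently the distances from $x_n$ to each of $x_{n+1},u_n,v_n,w_n,v_{n-1},w_{n-1}$ tend to zero. Thus $u_n-Gu_n\to0$. Also, because $T^nv_{n-1}=Tw_{n-1}$,
$$\|v_n-Tv_n\|\le\|v_n-w_n\|+h_n\|v_n-v_{n-1}\|+h_1\|w_{n-1}-v_n\|\to0.$$

Choose a subsequence of $J$ along which $a_{n+1}$ tends to $L=\limsup_{n\in J}a_{n+1}$ and $x_{n+1}\rightharpoonup z\in C$. Along it, $u_n\rightharpoonup z$ and $v_n\rightharpoonup z$. Lemma 1.2, applied to $G$ and to $T$, gives $z\in\Gamma\cap\operatorname{Fix}(T)$. By (A4), each $F(y,\cdot)$ is weakly lower semicontinuous, so (2.2) and (iv) give $F(y,z)\le0$ for all $y\in C$. Hence $z\in\Omega$ by Lemma 1.3. Now (2.7) and (1.1) show that
$$\delta L\le\langle f(p)-p,z-p\rangle\le0.$$
So $L=0$, and $s_{n+1}=a_{n+1}+2cd_n\to0$ along $J$, as claimed.

**Step 3. Conclusion.** Let $\varepsilon>0$. Whether $J$ is finite or infinite, there is $m\ge N$ such that $s_{n+1}\le\varepsilon$ for all $n\in J$ with $n\ge m$. By the definition of $J$, it follows that $s_{n+1}\le\max\{\varepsilon,(1-\delta\alpha_n)s_n\}$ for every $n\ge m$. By induction,
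$$\|x_{n+1}-p\|^2\le s_{n+1}\le\max\Big\{\varepsilon,\ s_m\prod_{k=m}^n(1-\delta\alpha_k)\Big\}\qquad(n\ge m).$$
The product tends to zero because $\sum_k\alpha_k=\infty$. Since $\varepsilon$ is arbitrary, $x_n\to p$. □

**Remark 2.1.** Theorem 2.1 contains [21, Theorem 2.1] and applies more widely. For example, $T=-I$ on $C=H\ne\{0\}$ is nonexpansive, but $\|T^{n+1}x-T^nx\|=2\|x\|$, so (1.3) fails. This example also explains the term $d_{n-1}$ in the energy: for even $n$, the residual $v_n-T^nv_n$ vanishes whatever $v_n$ is, so one residual alone cannot detect a fixed point.

The three corollaries in [21] likewise hold without (1.3).

**Corollary 2.1.** *Under the hypotheses of Theorem 2.1, replace $f(x_n)$ in (2.1) by a fixed $u\in C$. Then $x_n\to P_\Omega u$.*

**Corollary 2.2.** *Let $A,B,\lambda,\mu,T,f$ be as in Theorem 2.1. Assume (i)–(iii) and $\Omega_0=\operatorname{Fix}(T)\cap\Gamma\ne\emptyset$. If $x_1\in C$ and*
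$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^nGx_n,$$
*then $\{x_n\}$ converges strongly to the unique point $x^*$ with $x^*=P_{\Omega_0}f(x^*)$.*

**Corollary 2.3.** *Under the hypotheses of Corollary 2.2, replace $f(x_n)$ by a fixed $u\in C$. Then $x_n\to P_{\Omega_0}u$.*

*Proof of the corollaries.* A constant mapping is a contraction. For $F=0$ and $r_n=1$, we have $EP(F)=C$, and $u_n=x_n$ satisfies the first line of (2.1). So all three statements are cases of Theorem 2.1. □

In each case the limit $x^*$, together with $y^*=P_C(x^*-\mu Bx^*)$, solves (1.2).
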